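\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W_1}
\newcommand{\Co}{\mathcal C_\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}

\title{Limits of Nash equilibria in large games via the fixed-point index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchet and Carlier proved that limits of Nash equilibria of anonymous games, as
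the number of players grows, are Cournot-Nash equilibria. In the same framework, we
determine exactly which sets of Cournot-Nash equilibria arise in this way. If the
strategy space has no isolated point, a compact set of Cournot-Nash equilibria is
the limit of the sets of mixed Nash equilibria along some approximating sequence of
games if and only if it meets every open and closed set of equilibria of nonzero
index. Any compact subset of it can at the same time be prescribed as the limit of
the pure equilibria. Both statements can fail in the presence of isolated
strategies. As a consequence, for a generic cost on a space without isolated
points, every Cournot-Nash equilibrium is a limit of exact mixed Nash equilibria
along every approximating sequence.
\end{abstract}

\noindent\textbf{Keywords:} Nash equilibria, Cournot-Nash equilibria, games with a
continuum of players, Wasserstein distance, fixed-point index.

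\section{Introduction}

Games with a continuum of players, in the form given to them by Schmeidler
\cite{Sch} and Mas-Colell \cite{MC}, are meant as substitutes for games with a
large finite number $N$ of players. The agents have types distributed according to
a given measure $\mu$, and an agent of type $\theta$ pays $F(\theta,x,\nu)$ for the
strategy $x$ when $\nu$ is the distribution of strategies. A Cournot-Nash
equilibrium is a joint law of types and strategies under which almost everybody
acts optimally. The value of the substitution depends on what these equilibria say
about the Nash equilibria of the finite games.
\smallskip

Blanchet and Carlier \cite[Theorems 4.1 and 4.2]{BC} considered $N$-player games
whose costs $F^N$ and type distributions $\mu^N$ converge to $F$ and $\mu$. They
showed that limits of pure Nash equilibria are Cournot-Nash equilibria, and that the
same holds for mixed equilibria when the costs are uniformly Lipschitz. Inclusions
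of this kind go back to Green \cite{Gr} and Housman \cite{Ho}. They are now known
for mixed equilibria with merely continuous costs (Chen, Wu and Xu \cite{CWX1}) and
for pairwise potential games on noncompact spaces (Machado, Mazanti and Pfeiffer
\cite{MMP}). Lacker and Ramanan \cite{LR} added large deviation estimates.

In the opposite direction, Cournot-Nash equilibria are limits of \emph{approximate}
Nash equilibria, see \cite{Ho,CWX2}. Carmona and Podczeck \cite{CP1,CP2} showed, in
their models, that a given equilibrium is a limit of exact pure equilibria of
\emph{some} sequence of finite games, and that pure equilibria of large games exist
generically. Along a given sequence, however, some equilibria may be missed, as
Nutz, San Martin and Tan \cite{NST} found for a game of optimal stopping. To our
knowledge, the possible limits of the whole set of exact Nash equilibria have not
been identified.
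\smallskip

We identify them in the framework of \cite{BC}. Let $E$ be the set of Cournot-Nash
equilibria. Call \emph{block} a subset of $E$ which is open and closed in $E$; each
block has an integer index. Let $P_N\subset M_N$ be the sets of type-strategy
distributions of the pure and of the mixed Nash equilibria with $N$ players. We
prove two things:
\begin{itemize}
\item every Hausdorff cluster value $(P,K)$ of $(P_N,M_N)$ satisfies
$P\subset K\subset E$, and $K$ meets every block of nonzero index
(Theorem~\ref{direct});
\item if the strategy space has no isolated point, there is no other restriction:
each such pair of compact sets is the limit of $(P_N,M_N)$ for suitable costs
$F^N\to F$, with the modulus of continuity of $F$ and with prescribed types
(Theorem~\ref{converse}).
\end{itemize}
The theorems of \cite{BC} correspond to the inclusion $K\subset E$, which we obtain
for any modulus of continuity and with a bound on the regrets that is sharp on
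cubes of dimension at least three. The main novelty lies in the index condition and
in its sufficiency.
\smallskip

The method has its roots in the theory of finite games, where components of nonzero
index are known to survive perturbations of the payoffs \cite{Ri}. O'Neill \cite{ON}
showed that the index is the only obstruction to moving or removing the fixed
points of a map. For payoff perturbations of a finite game this is false
\cite{HH}, but Govindan and Wilson \cite{GW} and Govindan, Laraki and Pahl
\cite{GLP} proved that it becomes true if duplicate strategies may be added. From
these works we borrow the use of Hopf's extension theorem and the idea of storing
information in duplicate strategies. Our situation differs in several respects. The
number of players diverges, $E$ may have infinite dimension and infinitely many
components, and the strategy space cannot be enlarged. Moreover a cost cannot depend
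on the types of the opponents, and pure and mixed equilibria have to be controlled
separately.
\smallskip

Section~\ref{sec:N} describes the finite games. Section~\ref{sec:CN} introduces
Cournot-Nash equilibria and their index. The necessary conditions are proved in
Section~\ref{sec:direct} and their sufficiency in Section~\ref{sec:converse}.
Section~\ref{sec:ex} contains consequences and examples, and shows that isolated
strategies have to be excluded.

\section{Nash equilibria}\label{sec:N}

The type space $\Theta$ and the strategy space $X$ are compact metric spaces, and
$\Theta\times X$ carries the distance $d_\Theta+d_X$. Spaces of probability measures
are equipped with the Monge-Kantorovich distance $\W$, which metrises weak-$*$
convergence \cite{Vi}. We fix a continuous, concave, nondecreasing function
$\omega:\R_+\to\R_+$ which vanishes exactly at $0$; in particular $\omega$ is
subadditive. Let $\Co$ be the set of functions $F$ on $\Theta\times X\times\PP(X)$
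such that
\[
|F(\theta,x,\nu)-F(\theta',x',\nu')|\le
\omega(d_\Theta(\theta,\theta'))+\omega(d_X(x,x'))+\omega(\W(\nu,\nu')),
\]
with the uniform norm $\|\cdot\|$. Every uniformly convergent sequence of continuous
costs lies in some $\Co$. We fix $F\in\Co$ and $\mu\in\PP(\Theta)$.

\begin{definition}[Approximating sequence]
An \emph{approximating sequence} for $(F,\mu)$ consists, for each $N\ge2$, of types
$\theta_1,\dots,\theta_N$ (which may depend on $N$) and of a cost $F^N\in\Co$, such
that
\[
\|F^N-F\|\to0\qquad\text{and}\qquad
w_N:=\W\Big(\mu,\frac1N\sum_{i=1}^N\delta_{\theta_i}\Big)\to0 .
\]
In the $N$-th game, player $i$ chooses $x_i\in X$ and pays
$F^N\big(\theta_i,x_i,\frac1{N-1}\sum_{k\ne i}\delta_{x_k}\big)$.
\end{definition}

For a mixed profile $\pi\in\PP(X)^N$, let $\xi_1,\dots,\xi_N$ be independent with
laws $\pi_1,\dots,\pi_N$, and set
\[
u_i(x,\pi):=\EE\,F^N\Big(\theta_i,x,\frac1{N-1}\sum_{k\ne i}\delta_{\xi_k}\Big),
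\qquad \bar\pi:=\frac1N\sum_i\pi_i,\qquad
\gamma_\pi:=\frac1N\sum_i\delta_{\theta_i}\otimes\pi_i .
\]

\begin{definition}[Nash equilibrium]
The profile $\pi$ is a \emph{Nash equilibrium} if each $\pi_i$ is carried by the
minimisers of $u_i(\cdot,\pi)$. It is \emph{pure} if all the $\pi_i$ are Dirac
masses. We denote by $M_N$ the set of the $\gamma_\pi$ with $\pi$ a Nash
equilibrium, and by $P_N$ the set of those with $\pi$ a pure Nash equilibrium.
\end{definition}

Both sets are compact, and $M_N$ is nonempty \cite{Gl}. Convergence of compact sets
refers to the Hausdorff distance $d_H$ associated with $\W$. The empty set is at
distance $0$ from itself and at infinite distance from the other sets. Thus
$(P_N,M_N)$ always has convergent subsequences.

Disintegrating an optimal transport plan between $\mu$ and
$\frac1N\sum_i\delta_{\theta_i}$, we obtain $\mu^{(i)}\in\PP(\Theta)$ with
\begin{equation}\label{split}
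\mu=\frac1N\sum_i\mu^{(i)},\qquad
\frac1N\sum_i\int d_\Theta(\theta,\theta_i)\,\mu^{(i)}(\dd\theta)=w_N .
\end{equation}

\section{Cournot-Nash equilibria and their index}\label{sec:CN}

Let $\M$ be the set of $\gamma\in\PP(\Theta\times X)$ with first marginal $\mu$. It
is a compact convex subset of a normed space (for the Kantorovich-Rubinstein norm).
Write $\nu_\gamma$ for the second marginal of $\gamma$, and define the minimal cost,
the regret and the mean regret by
\[
m(\theta,\nu):=\min_{x}F(\theta,x,\nu),\qquad R:=F-m,\qquad
D(\gamma,\gamma'):=\int R(\theta,x,\nu_\gamma)\,\gamma'(\dd\theta,\dd x).
\]
The regret has modulus $\omega$ in $x$, and $2\omega$ in $\theta$ and in $\nu$. The
function $D$ is continuous, nonnegative, and affine in $\gamma'$.

\begin{definition}[Cournot-Nash equilibrium]
The set of \emph{Cournot-Nash equilibria} is the compact set
$E=E(F):=\{\gamma\in\M: D(\gamma,\gamma)=0\}$. A \emph{block} is a subset of $E$
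which is both open and closed in $E$.
\end{definition}

We recall the classical fixed-point index, see \cite[\S12]{GD}. Let $C$ be a compact
convex subset of a normed space, $U$ a relatively open subset of $C$, and
$g:C\to C$ a continuous map without fixed point on the relative boundary
$\partial U$. The integer $i(g,U)$ has the following properties.
\begin{itemize}
\item[(I1)] If $g$ is constant with value in $U$, then $i(g,U)=1$.
\item[(I2)] If the fixed points of $g$ in $U$ lie in finitely many disjoint open
sets $U_k\subset U$, then $i(g,U)=\sum_k i(g,U_k)$. In particular $g$ has a fixed
point in $U$ if $i(g,U)\neq0$.
\item[(I3)] The index is constant along homotopies without fixed point on
$\partial U$.
\item[(I4)] If $C'$ is another such convex set and $g=f\circ f'$ with continuous
$f':C\to C'$ and $f:C'\to C$, then $i(g,U)=i(f'\circ f,f^{-1}(U))$.
\item[(I5)] If $C\subset\R^n$ and $\overline U$ lies in the interior of $C$, then
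$i(g,U)$ is the Brouwer degree $\deg(\mathrm{id}-g,U,0)$.
\end{itemize}

To apply it we need continuous approximate best replies. Given $\eps>0$, choose a
finite set $X_\eps\subset X$ with $\omega(\dist(x,X_\eps))\le\eps$ for all $x$. For
$u\in C(X)$, let $b_\eps(u)$ be the probability measure on $X_\eps$ with weights
proportional to $(\eps+\min_{X_\eps}u-u(x))_+$. It depends continuously on $u$, and
if $u$ has modulus $\omega$ then
\begin{equation}\label{soft}
u\le\min_X u+2\eps\quad\text{on the support of }b_\eps(u).
\end{equation}
Hence $g_\eps(\gamma):=\mu(\dd\theta)\,b_\eps(F(\theta,\cdot,\nu_\gamma))(\dd x)$ is
a continuous self-map of $\M$ with $D(\gamma,g_\eps(\gamma))\le2\eps$.

\begin{definition}[Index of a block]
Let $B$ be a block. An open set $U\subset\M$ \emph{isolates} $B$ if $U\cap E=B$ and
$\partial U\cap E=\emptyset$. A continuous map $g:\M\to\M$ is \emph{improving} on
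$\partial U$ if $D(\gamma,g(\gamma))<D(\gamma,\gamma)$ for all
$\gamma\in\partial U$. For such $U$ and $g$ we set $\ind(B):=i(g,U)$.
\end{definition}

Let us check that this makes sense. Small open neighbourhoods of $B$ isolate it, and
$g_\eps$ is improving on $\partial U$ for small $\eps$. Improving maps have no fixed
point on $\partial U$ and form a convex set, so they all have the same index by
(I3). If $U$ and $U'$ both isolate $B$, the compact set
$(\overline U\cup\overline{U'})\setminus(U\cap U')$ misses $E$. For small $\eps$ it
contains no fixed point of $g_\eps$, and $i(g_\eps,U)=i(g_\eps,U')$ by (I2). The
index is additive on disjoint blocks, and $\ind(E)=1$ as one sees by taking $U=\M$
and $g$ constant.

\begin{definition}[Admissible pair]
A pair $(P,K)$ of compact sets is \emph{admissible} if $P\subset K\subset E$ and $K$
meets every block of nonzero index. The set $P$ may be empty.
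\end{definition}

\section{From Nash to Cournot-Nash}\label{sec:direct}

For a compact metric space $Z$, set
\[
\alpha_n(Z):=\sup\ \EE\,\W\Big(\frac1n\sum_{k=1}^n\delta_{\xi_k},
\frac1n\sum_{k=1}^n\mathrm{Law}(\xi_k)\Big),
\]
the supremum being over independent $Z$-valued variables. It is classical that
$\alpha_n(Z)\to0$. Indeed, project both measures on a $t$-net with $L$ points. A
point of expected mass $p$ receives a mass of variance at most $p/n$, so the
Cauchy-Schwarz inequality gives $\alpha_n(Z)\le2t+\diam(Z)\sqrt{L/n}$. We put
\[
e_N:=\|F^N-F\|+\omega\big(\alpha_{N-1}(X)+\diam(X)/N\big),
\]
which tends to $0$ along any approximating sequence.

\begin{theorem}[Limits of Nash equilibria are admissible]\label{direct}
For every approximating sequence:
\begin{itemize}
\item[(a)] in every Nash equilibrium $\pi$, $R(\theta_i,x,\bar\pi)\le2e_N$ for all
$i$ and all $x$ in the support of $\pi_i$, and all cluster points of sequences
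$\gamma^N\in M_N$ belong to $E$;
\item[(b)] if $B$ is a block of nonzero index, there are $\gamma^N\in M_N$ with
$\dist(\gamma^N,B)\to0$.
\end{itemize}
Consequently every cluster value of $(P_N,M_N)$ is admissible.
\end{theorem}

\begin{proof}
(a) The measure $\frac1{N-1}\sum_{k\ne i}\pi_k$ is within $\diam(X)/N$ of $\bar\pi$.
By Jensen's inequality, every profile therefore satisfies
\begin{equation}\label{lln}
|u_i(x,\pi)-F(\theta_i,x,\bar\pi)|\le e_N\qquad\text{for all $i$ and $x$}.
\end{equation}
The bound on the regrets follows. It gives $D(\gamma^N,\gamma^N)\le2e_N$ for
$\gamma^N\in M_N$, and we conclude by continuity of $D$.
\smallskip

(b) Let $U$ be the open $t$-neighbourhood of $B$ in $\M$, with $t$ so small that $U$
isolates $B$. Let $\kappa>0$ be a lower bound for $D(\gamma,\gamma)$ on
$\partial U$. Take $N$ so large that $2e_N+2\omega(w_N)<\kappa/2$, and let
$\eps<\kappa/4$. With the notation of \eqref{split}, define
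\[
\Lambda:\PP(X)^N\to\M,\qquad \Lambda(\pi):=\frac1N\sum_i\mu^{(i)}\otimes\pi_i .
\]
The plan $\Lambda(\pi)$ has second marginal $\bar\pi$, and for all $\gamma\in\M$
\begin{equation}\label{Lam}
\W(\Lambda(\pi),\gamma_\pi)\le w_N,\qquad
D(\gamma,\Lambda(\pi))\le D(\gamma,\gamma_\pi)+2\omega(w_N).
\end{equation}
Define $\Psi:\M\to\PP(X)^N$ by
$\Psi(\gamma)_i:=b_\eps(F(\theta_i,\cdot,\nu_\gamma))$. By \eqref{soft} and
\eqref{Lam}, $\Lambda\circ\Psi$ is improving on $\partial U$. Hence (I4) gives
$i(\Psi\circ\Lambda,\Lambda^{-1}(U))=\ind(B)\ne0$.

Now deform $\Phi_0=\Psi\circ\Lambda$ through the maps
\[
\Phi_s(\pi)_i:=b_\eps\big((1-s)F(\theta_i,\cdot,\bar\pi)+s\,u_i(\cdot,\pi)\big),
\qquad s\in[0,1].
\]
By \eqref{soft}, \eqref{lln} and \eqref{Lam}, a fixed point $\pi$ of $\Phi_s$
satisfies
\[
D(\Lambda(\pi),\Lambda(\pi))\le2\eps+2e_N+2\omega(w_N)<\kappa .
\]
So it does not belong to $\Lambda^{-1}(\partial U)$, which contains the boundary of
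$\Lambda^{-1}(U)$. By (I3) and (I2), $\Phi_1$ has a fixed point in
$\Lambda^{-1}(U)$. At this profile no player gains more than $2\eps$ by deviating.
Letting $\eps\to0$ with $N$ fixed, we obtain by compactness an exact Nash
equilibrium $\pi$ with $\Lambda(\pi)\in\overline U$. Then
$\dist(\gamma_\pi,B)\le t+w_N$, and $t$ was arbitrarily small.
\end{proof}

In \cite[Theorem 4.2]{BC}, mixed strategies are treated as points of the strategy
space $\PP(X)$. That formulation also follows, for any modulus. Indeed \eqref{lln}
identifies the limit of the extended costs, and by (a) any limit of
$\frac1N\sum_i\delta_{(\theta_i,\pi_i)}$ is carried by the pairs $(\theta,\pi')$
with $\int R(\theta,x,\nu)\,\pi'(\dd x)=0$, where $\nu=\lim\bar\pi$.
\smallskip

For $X=[0,1]^d$ with $d\ge3$, using the above variance bound at all dyadic scales as
in \cite{Du} gives $\alpha_n(X)\le C_d\,n^{-1/d}$. When $F^N=F$, the regrets are then
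$O(\omega(N^{-1/d}))$, and this cannot be improved uniformly over $\Co$. To see it,
let $\lambda$ be the Lebesgue measure and $k_N$ the mean of
$\omega(\W(\cdot,\lambda))$ at the empirical measure of $N-1$ independent uniform
points. Measures with fewer than $N$ atoms are at distance at least $c_dN^{-1/d}$
from $\lambda$, so $k_N\ge\omega(c_dN^{-1/d})$. Writing $x^1$ for the first
coordinate, the cost $c_0\,x^1(\omega(\W(\nu,\lambda))-k_N)$ is in $\Co$ for a small
$c_0>0$ independent of $N$. For this cost $(\lambda,\dots,\lambda)$ is a Nash
equilibrium, and its mean regret is $c_0k_N/2$.

\section{From Cournot-Nash back to Nash}\label{sec:converse}

We now show that Theorem~\ref{direct} lists all the constraints on the limits.

\begin{theorem}[Every admissible pair is a limit]\label{converse}
Assume that $X$ has no isolated point. Let $F\in\Co$, $\mu\in\PP(\Theta)$, and let
types with $w_N\to0$ be given. For every admissible pair $(P,K)$ there are costs
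$F^N\in\Co$ such that
\[
\|F^N-F\|\to0,\qquad P_N\to P,\qquad M_N\to K .
\]
\end{theorem}

The theorem follows from three lemmas, in which an accuracy $\eta\in(0,1)$ is fixed.
The first replaces the game by an equation for a finite vector $z$ of regrets, and
perturbs this equation so as to place its solutions. The perturbation depends on
$z$, whereas a cost may only depend on $\nu$. The second lemma removes this
difficulty: the agents are led to display $z$, and their own types, through very
small changes of strategy. The third lemma passes to $N$ players and destroys the
unwanted pure equilibria.

\subsection{A finite-dimensional equation}

Choose $\rho\in(0,\eta]$ with $13\,\omega(\rho)\le\eta$, and let $U$ be the open
$\rho$-neighbourhood of $E$ in $\M$. Balls being convex, the connected components
$U_k$ of $U$ are open and each of them meets $E$. They are therefore finitely many.
Moreover $\partial U_k\cap U=\emptyset$, so $U_k$ isolates the block
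$B_k:=E\cap U_k$. By admissibility there is a finite set $K_0\subset K$ such that
\begin{itemize}
\item $K_0$ is $\rho$-dense in $K$ and $K_0\cap P$ is $\rho$-dense in $P$;
\item $K_0$ meets every $B_k$ of nonzero index.
\end{itemize}
Next choose $r\in(0,\rho]$ so small that $\eps:=\omega(r)$ satisfies
\begin{equation}\label{gap}
4\eps<D(\gamma,\gamma)\qquad\text{for all }\gamma\in\M\setminus U .
\end{equation}
Note that $13\eps\le\eta$.

Take finitely many disjoint Borel sets $\Theta_j$, $j\in J$, of diameter at most $r$
and masses $\mu_j:=\mu(\Theta_j)>0$ adding up to $1$, and points $t_j\in\Theta_j$.
Take a finite set $A\subset X$ with at least two points, and a Borel map
$\mathrm{pr}:X\to A$ which moves points by at most $r$. We identify
$\sigma\in\Sigma:=\PP(A)^J\subset\R^{J\times A}$ with the plan
$\sum_j\mu|_{\Theta_j}\otimes\sigma_j\in\M$. Each $\gamma\in\M$ has a discretisation
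$\hat\gamma\in\Sigma$:
\[
\hat\gamma_{ja}:=\gamma(\Theta_j\times\mathrm{pr}^{-1}(a))/\mu_j,\qquad
\W(\gamma,\hat\gamma)\le2r,\qquad \W(\nu_\gamma,\nu_{\hat\gamma})\le r .
\]

Let $|\cdot|$ be the maximum norm on $\R^{J\times A}$ and let $Q$ be the cube
$\{|z|\le\|R\|+5\eta\}$. Set $p_{ja}(\nu):=R(t_j,a,\nu)$, and write $p(\gamma)$ for
$p(\nu_\gamma)$. The map $p$ has modulus $2\omega$, and
$0\le\min_ap_{ja}\le\eps$ for every $j$. For $z\in\R^{J\times A}$, let
$\Gamma(z)$ be the Euclidean projection of $-z/\eps$ on $\Sigma$; this
parametrisation of strategies by costs is in the spirit of \cite{KM}. The map
$\Gamma$ is Lipschitz and, for $\sigma\in\Sigma$,
\begin{equation}\label{proj}
\sigma=\Gamma(z)\iff\text{each $\sigma_j$ is carried by the minimisers of }
a\mapsto z_{ja}+\eps\sigma_{ja}.
\end{equation}
Thus the fibres of $\Gamma$ are convex, and $\Gamma(z)_{ja}>0$ implies
$z_{ja}\le\min_bz_{jb}+\eps$. It follows that if $|z-p(\nu)|\le t$ and
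$\Gamma(z)_{ja}>0$, then
\begin{equation}\label{supp}
p_{ja}(\nu)\le2t+2\eps\qquad\text{and}\qquad
R(\theta,a,\nu)\le2t+4\eps\quad\text{for }\theta\in\Theta_j .
\end{equation}

Call a map \emph{regular} if it has modulus $C\omega$ for some constant $C$. Since
$\omega$ is concave, Lipschitz maps on bounded spaces are regular, and regularity is
preserved by sums and by composition on either side with Lipschitz maps.

\begin{lemma}\label{lem:hopf}
There are points $z_\gamma\in Q$, $\gamma\in K_0$, with
$\Gamma(z_\gamma)=\hat\gamma$, and a regular map $h:Q\to\R^{J\times A}$ with
$|h|\le5\eta$, such that the set of solutions in $Q$ of
\begin{equation}\label{eqz}
z=p(\Gamma(z))+h(z)
\end{equation}
is exactly $Y:=\{z_\gamma:\gamma\in K_0\}$.
\end{lemma}

\begin{proof}
Let $\varphi(z):=z-p(\Gamma(z))$ and $O:=\{|\varphi|<2\eta\}$. The closure of the
open set $O$ lies in the interior of $Q$.
\smallskip

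\emph{Step 1: degrees.} By \eqref{supp} with $t=0$, we have
$D(\gamma,\Gamma(p(\gamma)))\le4\eps$ on $\M$. By \eqref{gap}, the map
$\Gamma\circ p$ is improving on each $\partial U_k$ and has all its fixed points in
$U$. If $\varphi(z)=0$, then $\Gamma(z)$ is such a fixed point. The zeros of
$\varphi$ thus split into the sets $Z_k:=\{\varphi=0\}\cap\Gamma^{-1}(U_k)$, and (I4)
gives
\begin{equation}\label{deg}
i\big(p\circ\Gamma,\,Q\cap\Gamma^{-1}(U_k)\big)=\ind(B_k).
\end{equation}

\emph{Step 2: connecting the zeros.} Say that $\sigma\in\Sigma$ is \emph{good} if
$p_{ja}(\sigma)\le\eta$ whenever $\sigma_{ja}>0$. For good $\sigma$ put
\[
\zeta(\sigma)_{ja}:=(p_{ja}(\sigma)-\eta)_+-\eps\sigma_{ja}.
\]
By \eqref{proj}, $\Gamma(\zeta(\sigma))=\sigma$, whence
$|\varphi(\zeta(\sigma))|\le\eta+\eps$. So $\zeta$ maps the good points continuously
into $O$.

Say that $\sigma$ is \emph{attached} to $\gamma\in E$ if
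$\W(\nu_\sigma,\nu_\gamma)\le\rho$ and $p_{ja}(\sigma)\le5\eps$ whenever
$\sigma_{ja}>0$. We need two instances.
\begin{itemize}
\item The plan $\hat\gamma$ is attached to $\gamma$. Indeed, if
$\hat\gamma_{ja}>0$, then $R(\cdot,\cdot,\nu_\gamma)$ vanishes somewhere in
$\Theta_j\times\mathrm{pr}^{-1}(a)$, so
$p_{ja}(\hat\gamma)\le2\eps+\eps+2\eps$.
\item If $z\in Z_k$, then $\Gamma(z)$ is attached to a point of $B_k$. Indeed it
lies within $\rho$ of such a point, and \eqref{supp} applies with $t=0$.
\end{itemize}
Let $\sigma,\sigma'$ be attached to $\gamma,\gamma'$ with
$\W(\gamma,\gamma')<2\rho$. Then $\W(\nu_\sigma,\nu_{\sigma'})\le4\rho$. If
$\sigma''$ is on the segment $[\sigma,\sigma']$ and $\sigma''_{ja}>0$, one of
$\sigma_{ja},\sigma'_{ja}$ is positive, so
\[
p_{ja}(\sigma'')\le5\eps+2\omega(4\rho)\le13\,\omega(\rho)\le\eta .
\]
The whole segment is thus good, and its image by $\zeta$ is a path in $O$. Now the
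connected set $U_k$ is the union of the open $\rho$-balls centred in $B_k$. Hence any
two points of $B_k$ are linked by a finite chain in $B_k$ with steps smaller than
$2\rho$. Consequently all the $\zeta(\sigma)$, with $\sigma$ attached to a point of
$B_k$, lie in one connected component $O_k$ of $O$.

Furthermore $Z_k\subset O_k$. Indeed, for $z\in Z_k$ and $\sigma=\Gamma(z)$, both
$z$ and $\zeta(\sigma)$ belong to the convex set
$\{z'\in\Gamma^{-1}(\sigma):|z'-p(\sigma)|<2\eta\}$, which is contained in $O$.

Define $z_\gamma:=\zeta(\hat\gamma)$ for $\gamma\in K_0$. The components $O_k$ need
not be distinct. If $O'$ is one of them, \eqref{deg}, (I2) and (I5) give
\[
\deg(\varphi,O',0)=\sum_{k:\,O_k=O'}\ind(B_k).
\]
By the choice of $K_0$, this degree is zero unless $O'$ meets $Y$.
\smallskip

\emph{Step 3: moving the zeros.} Let $n:=|J||A|\ge2$. We use Hopf's extension
theorem \cite[Chapter 5, \S1]{Hi}: a continuous map of degree zero from the boundary
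of a compact connected oriented $n$-manifold to the sphere $S^{n-1}$ extends
continuously to the manifold. The same is then true of maps into
$\R^n\setminus\{0\}\cong S^{n-1}\times\R$.

In each $O'$ as above, choose a compact connected smooth domain $C$ whose interior
contains $Y\cap O'$ and the zeros of $\varphi$ in $O'$. Remove from the interior of
$C$ small open Euclidean balls, with disjoint closures, centred at the points of
$Y\cap O'$. What remains is connected because $n\ge2$. On the small spheres choose
smooth maps into $\R^n\setminus\{0\}$ whose degrees add up to
$\deg(\varphi,O',0)$; this is possible by Step~2. Together with
$\varphi|_{\partial C}$, they form a map of degree zero on the boundary of the
perforated domain, which therefore extends without zeros. Extend it to each ball so
that it is positively homogeneous of degree one about the centre. Finally compose
with the radial retraction onto $\{|\cdot|\le2\eta\}$, which changes nothing on
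$\partial C$.

Keeping $\varphi$ outside the domains $C$, we obtain a continuous map $\psi_0$ on
$Q$. Its zero set is $Y$, it is Lipschitz near $Y$, and
$|\psi_0-\varphi|\le4\eta$. Let $\chi:Q\to[0,1]$ be a Lipschitz cut-off, equal to
$1$ near $Y$ and supported where $\psi_0$ is Lipschitz. Let $\psi_1$ be a smooth map
whose uniform distance to $\psi_0$ is smaller than $\eta$ and than
$\inf_{\{\chi<1\}}|\psi_0|>0$. Then $\psi:=\chi\psi_0+(1-\chi)\psi_1$ is Lipschitz
with zero set $Y$, and $h:=\varphi-\psi$ has the required properties.
\end{proof}

\subsection{Turning the equation into a game}

Let $V$ be the set of vertices of $Q$, and call $S:=J\times A\times V$ the set of
\emph{labels}. Since $X$ has no isolated point, we can choose pairwise distinct
points $x_s\in X$, $s=(j,a,v)\in S$, with $d_X(x_s,a)\le r$. An agent who plays
$x_s$ essentially plays $a$, while announcing the type $t_j$ and voting for $v$.

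Let $(\chi_s)$ be a Lipschitz partition of unity on $X$ with $\chi_s=1$ near $x_s$.
For $\nu\in\PP(X)$ set
\[
\lambda_{ja}(\nu):=\sum_v\int\chi_{(j,a,v)}\,\dd\nu,\qquad
\nu^A:=\sum_{j,a}\lambda_{ja}(\nu)\,\delta_a,\qquad
z(\nu):=\sum_{j,a,v}v\int\chi_{(j,a,v)}\,\dd\nu\in Q .
\]
These are Lipschitz functions of $\nu$. Put $y(\nu):=z(\nu)-p(\nu^A)-h(z(\nu))$ and,
for $s=(j,a,v)$,
\begin{align*}
H(\theta,s,\nu)&:=(d_\Theta(\theta,t_j)-r)_+
 +\big(\lambda_{ja}(\nu)-\mu_j\Gamma(z(\nu))_{ja}\big)+v\cdot y(\nu),\\
c(\theta,s,\nu)&:=(1-\eta)\big[m(\theta,\nu)+(R(\theta,a,\nu)-11\eta)_+\big]
 +\tau H(\theta,s,\nu),\\
G(\theta,x,\nu)&:=\min_{s\in S}\big\{c(\theta,s,\nu)+\omega(d_X(x,x_s))\big\}.
\end{align*}
As $H$ is regular, we can fix $\tau>0$ so small that $\tau|H|\le\eta$ and that
$\tau H$ has modulus $\eta\omega/2$ in $\theta$ and in $\nu$. The square bracket
equals $\max(m,F-11\eta)$. Hence $c$ has modulus $(1-\eta/2)\omega$ in $\theta$ and
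in $\nu$, and $G\in\Co$. The minimisers of $G(\theta,\cdot,\nu)$ are exactly the
points $x_s$ such that $s$ minimises $c(\theta,\cdot,\nu)$.

\begin{lemma}\label{lem:labels}
We have $\|G-F\|\le(\|F\|+14)\eta$ and $\{z(\nu_{\gamma'}):\gamma'\in E(G)\}=Y$. If
$\gamma'\in E(G)$, $\gamma\in K_0$ and $z(\nu_{\gamma'})=z_\gamma$, then
$\W(\gamma',\gamma)\le5r$. In particular $d_H(E(G),K)\le6\eta$.
\end{lemma}

\begin{proof}
By construction $|c(\theta,s,\nu)-F(\theta,x_s,\nu)|\le(\|F\|+13)\eta$. The points
$x_s$ are $2r$-dense, so $\min_s\{F(\theta,x_s,\nu)+\omega(d_X(x,x_s))\}$ lies
between $F(\theta,x,\nu)$ and $F(\theta,x,\nu)+4\eps$. This gives the first bound.

Next let $\nu$ be carried by the points $x_s$ and satisfy $y(\nu)=0$. Then
$|z(\nu)-p(\nu^A)|\le5\eta$ and $\W(\nu,\nu^A)\le r$, so \eqref{supp} yields
\begin{equation}\label{free}
R(\theta,a,\nu)\le10\eta+6\eps\le11\eta\qquad
\text{if }\theta\in\Theta_j\text{ and }\Gamma(z(\nu))_{ja}>0 .
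\end{equation}

Let $\gamma'\in E(G)$, which we view as a measure on $\Theta\times S$. Write
$\nu=\nu_{\gamma'}$, $z=z(\nu)$, $y=y(\nu)$ and $\sigma=\Gamma(z)$. The vote $v$
enters the cost only through $\tau\,v\cdot y$. So almost every vote minimises
$z'\mapsto z'\cdot y$ on $Q$, and so does their mean $z$. But
$z-y=p(\nu^A)+h(z)$ belongs to $Q$. Therefore $z\cdot y\le(z-y)\cdot y$, that is,
$y=0$.

Against $\nu$, the mean of $c$ under $\gamma'$ is no larger than under the plan in
which the agents of $\Theta_j$ announce $t_j$ and draw $a$ according to $\sigma_j$.
For that plan the two positive parts in $c$ vanish, by \eqref{free}. Cancelling the
terms in $m$ and dropping a nonnegative term, we get
\[
\int(d_\Theta(\theta,t_j)-r)_+\,\dd\gamma'
+\sum_{j,a}\big(\lambda_{ja}(\nu)-\mu_j\sigma_{ja}\big)^2\le0 .
\]
Thus $\lambda_{ja}(\nu)=\mu_j\sigma_{ja}$ and $\nu^A=\nu_\sigma$. The identity $y=0$
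is then \eqref{eqz}, so $z\in Y$. Moreover the part of $\gamma'$ with labels
$(j,a,\cdot)$ has mass $\mu_j\sigma_{ja}$, types within $r$ of $t_j$ and strategies
within $r$ of $a$. Sending it to $\sigma_{ja}\,\mu|_{\Theta_j}\otimes\delta_a$ shows
that $\W(\gamma',\sigma)\le3r$. If $z=z_\gamma$, then $\sigma=\hat\gamma$ and
$\W(\gamma',\gamma)\le5r$.

Conversely let $z\in Y$ and $\sigma=\Gamma(z)$. Write $z=\sum_v\varpi_v\,v$ as a
convex combination of vertices, and put
\[
\gamma':=\sum_{j,a,v}\sigma_{ja}\varpi_v\;\mu|_{\Theta_j}\otimes\delta_{x_{(j,a,v)}} .
\]
Its second marginal $\nu$ satisfies $z(\nu)=z$,
$\lambda_{ja}(\nu)=\mu_j\sigma_{ja}$ and $y(\nu)=0$. Hence
$c(\theta,s,\nu)\ge(1-\eta)m(\theta,\nu)$ for all $s$, with equality
$\gamma'$-almost everywhere by \eqref{free}. So $\gamma'\in E(G)$. The last assertion
follows since $5r+\rho\le6\eta$.
\end{proof}

\subsection{The games with $N$ players}

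\begin{lemma}\label{lem:N}
For the given types there are costs $F^N\in\Co$, converging uniformly to $G$, such
that $\limsup_N d_H(M_N,K)\le6\eta$ and $\limsup_N d_H(P_N,P)\le6\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: assigning labels.} Let $\gamma\in K_0$, and choose $\gamma'\in E(G)$
whose second marginal $\nu'$ satisfies $z(\nu')=z_\gamma$. Disintegrate
$\gamma'=\mu(\dd\theta)\gamma'_\theta(\dd x)$ and set
$\pi_i:=\int\gamma'_\theta\,\mu^{(i)}(\dd\theta)$, so that
$\W(\gamma_\pi,\gamma')\le w_N$. Sampling from $\pi$ and using
$\alpha_N(\Theta\times X)\to0$, we find labels $s_1,\dots,s_N$, depending on $N$,
with
\begin{equation}\label{prof}
\frac1N\sum_i\delta_{(\theta_i,x_{s_i})}\to\gamma' .
\end{equation}
The average $\Delta_N$ of the numbers
$c(\theta_i,s_i,\nu')-\min_sc(\theta_i,s,\nu')$ then tends to $0$. Whenever such a
number exceeds $\sqrt{\Delta_N}$, replace $s_i$ by a minimiser. This affects a
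fraction at most $\sqrt{\Delta_N}$ of the players, so \eqref{prof} is preserved. By
uniform continuity of $c$, there is now a sequence $\beta_N\to0$ such that
\begin{equation}\label{beta}
c(\theta_i,s_i,\nu)\le\min_sc(\theta_i,s,\nu)+\beta_N
\end{equation}
for all $i$ and all $\nu$ within $1/N$ of $\frac1{N-1}\sum_{k\ne i}\delta_{x_{s_k}}$.
As $K_0$ is finite, one sequence $\beta_N$ serves for all $\gamma$. We set
\[
c_N(\theta,s,\nu):=\max\Big\{c(\theta,s,\nu),\ \min_{s'}c(\theta,s',\nu)+\beta_N\Big\}.
\]

\emph{Step 2: the costs.} Let $q:=2N-1$. Modulo $q$, the number $N-1$ is invertible
and $N$ is not zero. Using again that no point is isolated, choose pairwise distinct
points $x_{s,\ell}$, for $s\in S$ and $\ell\in\Z/q\Z$, with
$d_X(x_{s,\ell},x_s)\le1/N$ and $\chi_s(x_{s,\ell})=1$. Let $d_N>0$ be their
smallest mutual distance.

Let $Y_P:=\{z_\gamma:\gamma\in K_0\cap P\}$, and fix an open set $\Omega\supset Y_P$
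whose closure misses $Y\setminus Y_P$. If $\nu$ is the empirical measure of $N-1$
points $x_{s_k,\ell_k}$, with arbitrary labels and repetitions allowed, put
\[
T_N(\ell,\nu):=
\begin{cases}
1&\text{if }z(\nu)\notin\Omega\text{ and }(N-1)\ell\ne1+\sum_k\ell_k
 \text{ in }\Z/q\Z,\\
0&\text{otherwise.}
\end{cases}
\]
There are finitely many such $\nu$, so $T_N(\ell,\cdot)$ extends to a Lipschitz
function $\PP(X)\to[0,1]$. Choose $\tau_N>0$, at most $\min(1/N,\omega(d_N/2))$, and
so small that $\tau_NT_N$ has modulus $\eta\omega/2$ in $\nu$. Define
\[
F^N(\theta,x,\nu):=\min_{s,\ell}\big\{c_N(\theta,s,\nu)+\tau_NT_N(\ell,\nu)
+\omega(d_X(x,x_{s,\ell}))\big\}.
\]
Then $F^N\in\Co$ and $\|F^N-G\|\le\beta_N+\tau_N+\omega(1/N)\to0$.
\smallskip

\emph{Step 3: no unwanted equilibria.} By Theorem~\ref{direct}(a) applied to $G$,
cluster points of sequences $\gamma^N\in M_N$ belong to $E(G)$. By
Lemma~\ref{lem:labels} they are within $5r$ of $K$.

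Suppose that, along a subsequence, the distributions of pure Nash equilibria converge
to $\gamma'\in E(G)$ with $z(\nu_{\gamma'})\notin Y_P$. In a pure equilibrium, player
$i$ minimises $F^N(\theta_i,\cdot,\nu_i)$, where $\nu_i$ is the empirical measure of
her opponents. She therefore plays a point $x_{s,\ell_i}$ with $\ell_i$ minimising
$T_N(\cdot,\nu_i)$. For large $N$ we have $z(\nu_i)\notin\Omega$ for all $i$. Since
$N-1$ is invertible modulo $q$, this forces
\[
(N-1)\ell_i=1+\sum_{k\ne i}\ell_k\qquad\text{in }\Z/q\Z,\quad i=1,\dots,N.
\]
Summing over $i$ gives $0=N$ in $\Z/q\Z$, a contradiction. So cluster points of
sequences $\gamma^N\in P_N$ satisfy $z(\nu_{\gamma'})\in Y_P$, and they are within
$5r$ of $P$. In particular, if $P$ is empty then so is $P_N$ for large $N$.
\smallskip

\emph{Step 4: the wanted equilibria.} Fix $\gamma\in K_0$, with $\gamma'$ and the
labels $s_i$ of Step~1. Let player $i$ play $x_{s_i,\ell_i}$, the $\ell_i$ being
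independent and uniform. We claim that this is a Nash equilibrium. Let $\nu$ be the
random empirical measure of the opponents of $i$, and
$c_*(\nu):=\min_sc_N(\theta_i,s,\nu)$. By \eqref{beta} this minimum is attained at
$s_i$, so for every $\ell$
\[
F^N(\theta_i,x_{s_i,\ell},\nu)\le c_*(\nu)+\tau_NT_N(\ell,\nu).
\]
On the other hand, given $x\in X$, at most one pair $(s,\ell)$ satisfies
$\omega(d_X(x,x_{s,\ell}))<\tau_N$. Call $\ell(x)$ its second entry, or any value if
there is no such pair. Since $T_N\le1$,
\[
F^N(\theta_i,x,\nu)\ge c_*(\nu)+\tau_NT_N(\ell(x),\nu).
\]
Now $z(\nu)$ is not random and $\sum_{k\ne i}\ell_k$ is uniform, so
$\EE\,T_N(\ell,\nu)$ does not depend on $\ell$. Taking expectations proves the claim.
By \eqref{prof}, the distributions of these equilibria converge to $\gamma'$, which
is within $5r$ of $\gamma$.

If moreover $\gamma\in P$, then for large $N$ we have $z(\nu)\in\Omega$ for every
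$i$, and $T_N(\cdot,\nu)=0$. The two inequalities then show that each realisation is
a pure Nash equilibrium. As $K_0$ and $K_0\cap P$ are $\rho$-dense in $K$ and $P$,
the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
For each integer $k\ge2$, let $(F^{N,k})_N$ be given by Lemma~\ref{lem:N} with
$\eta=1/k$. Choose increasing integers $N_k$ such that, for $N\ge N_k$, we have
$\|F^{N,k}-F\|\le(\|F\|+15)/k$ and both Hausdorff distances are at most $7/k$. It
suffices to take $F^N:=F^{N,k}$ for $N_k\le N<N_{k+1}$, and $F^N:=F$ for $N<N_2$.
\end{proof}

\section{Consequences and examples}\label{sec:ex}

\subsection{Unavoidable and selectable equilibria}

\begin{corollary}\label{cor:point}
Assume that $X$ has no isolated point, and let $\gamma\in E$.
\begin{itemize}
\item[(a)] We have $\dist(\gamma,M_N)\to0$ along every approximating sequence if and
only if every neighbourhood of $\gamma$ contains a block of nonzero index.
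\item[(b)] We have $M_N\to\{\gamma\}$ along some approximating sequence if and only
if $\gamma$ belongs to every block of nonzero index.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), the condition is sufficient by Theorem~\ref{direct}(b). If an open
neighbourhood $U$ of $\gamma$ contains no block of nonzero index, then
$(\emptyset,E\setminus U)$ is admissible and Theorem~\ref{converse} applies. In (b),
the condition says that $(\emptyset,\{\gamma\})$ is admissible.
\end{proof}

As an illustration, take a single type and $X=[-1,1]$. Write $\langle\nu\rangle$ for
the mean of $\nu$, and $E_0$ for the convex set of centred measures. For the
imitation cost $F(x,\nu)=-x\langle\nu\rangle$, we have
$E=\{\delta_{-1}\}\cup\{\delta_1\}\cup E_0$. On the boundary of a small ball around
$\delta_{\pm1}$ the constant map $\delta_{\pm1}$ is improving. So these two points
have index $1$, and $E_0$ has index $-1$. The possible limits of $M_N$ are therefore
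exactly the sets $\{\delta_{-1},\delta_1\}\cup K'$, with $K'\subset E_0$ compact and
\emph{nonempty}. No particular centred measure has to be reached, but they cannot
all be avoided. For $F(x,\nu)=-x|\langle\nu\rangle|$, we have instead
$E=\{\delta_1\}\cup E_0$ and $\ind(E_0)=0$, and the whole of $E_0$ can be avoided.

\subsection{Generic costs}

Theorem~\ref{converse} uses the freedom, present in \cite{BC}, of letting the cost
depend on $N$. It has nevertheless a consequence for every approximating sequence,
including $F^N=F$. The argument is the usual one for essential equilibria, see
\cite{CT} for games with a continuum of players.

\begin{corollary}[Generic convergence of the whole equilibrium set]
Assume that $X$ has no isolated point and fix $\mu$. For all $F$ in a residual subset
of the complete metric space $\Co$, we have $M_N\to E(F)$ along every approximating
sequence.
\end{corollary}

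\begin{proof}
The compact-valued map $F\mapsto E(F)$, from $\Co$ to the compact metric space $\M$,
has a closed graph and so is upper semicontinuous. By Fort's theorem \cite{Fo}, such
a map is continuous for $d_H$ on a residual set. Let $F$ be a point of continuity and
$K$ a cluster value of $M_N$. The pair $(\emptyset,K)$ is admissible by
Theorem~\ref{direct}. Letting $\eta\to0$ in Lemma~\ref{lem:labels}, we obtain costs
$G\to F$ in $\Co$ with $E(G)\to K$. Hence $K=E(F)$.
\end{proof}

\subsection{Isolated strategies}

The conclusion of Theorem~\ref{converse} holds for all $F\in\Co$ \emph{only if} $X$
has no isolated point. Indeed, let $x_0$ be isolated and
$F(\theta,x,\nu)=\omega(d_X(x,x_0))$. Along any approximating sequence, $x_0$ is a
strictly dominant strategy for large $N$. So $P_N$ is eventually nonempty, and the
admissible pair $(\emptyset,E)$ is not a limit.
\smallskip

The description of the limits of $M_N$ alone can fail as well. Take a single type,
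$X=\{1,2,3\}$ with the discrete distance, $\nu^*=(\frac12,\frac12,0)$, and
\[
F(x,\nu)=-\Big(\max_y\nu_y-\frac34\Big)_+\nu_x
+\mathbf 1_{\{x=3\}}\Big(\frac1{10}-\W(\nu,\nu^*)\Big)_+ .
\]
The set $E$ consists of the three Dirac masses and of the connected set
\[
\Big\{\max_y\nu_y\le\frac34\Big\}\setminus
\Big\{\W(\nu,\nu^*)<\frac1{10},\ \nu_3>0\Big\},
\]
which contains $\nu^*$. Thus $K:=\{\delta_1,\delta_2,\delta_3,\nu^*\}$ meets every
nonempty block.

Suppose that $M_N\to K$ along some approximating sequence. Let $G^N(x,\nu)$ be the
expected cost of $x$ when all the opponents use the mixed strategy $\nu$. Then
$E(G^N)\subset M_N$, and $G^N\to F$ uniformly by \eqref{lln}. For large $N$, the set
$E(G^N)$ is therefore covered by the open balls of radius $1/20$ around the four
points of $K$. On the closed ball around $\delta_x$, the only best reply for $G^N$ is
$x$, so the corresponding block of $E(G^N)$ has index $1$. The ball $U$ around
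$\nu^*$ must then isolate a block of index $-2$.

However, for large $N$, strategy $3$ is nowhere a best reply on $\overline U$.
Forming $b_\eps$ with the strategies $1$ and $2$ only, we get for small $\eps$ a map
$g$ which is improving on $\partial U$ and takes its values in the edge
$I=\{\nu_3=0\}$. By (I4) and (I5), $i(g,U)=i(g|_I,U\cap I)$ is a Brouwer degree on an
interval, and so belongs to $\{-1,0,1\}$. This contradiction shows that $K$ is not a
limit. Finite strategy spaces thus carry obstructions beyond the index of blocks,
which we do not classify here.

\end{document}
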